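\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\title{Which random permutations give a valid test?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eqd}{\stackrel{d}{=}}

\begin{document}
\maketitle

\begin{abstract}
\noindent A permutation test keeps its level, whatever the test statistic, if it uses the identity together with $w-1$ uniform draws from a group. The same is known for any exchangeable sample of permutations after division by its first element. We prove a converse, which turns this sufficient condition into a characterization. For distinct transformations from a finite group, validity for all statistics at a single level $r/w$ forces the sampling scheme to have this form. When repeated draws (with randomized statistics) or infinite groups are allowed, the answer depends on parity: for $w\geq3$, one level forces exchangeability if and only if $w$ is even and $2\leq r\leq w-2$. This holds for arbitrary Monte Carlo tests. At level $1/w$ more schemes are valid: independent draws from a distribution on a finite group may be used precisely when that distribution is positive definite.
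\end{abstract}

\section{Introduction}

A permutation test compares a statistic with its values on transformed copies of the data. If the null distribution is invariant under a finite group and the whole group is used, then the level is controlled for every choice of statistic \citep{hoeffding1952}. This freedom of choice is what makes the test useful as a building block, for instance in multiple testing.

Most groups of interest are too large to enumerate, so that transformations are sampled \citep{dwass1957}. The main theorem of \citet[Theorem 2]{hemerik2018} says that the level is still controlled when the identity is combined with $w-1$ uniform draws, taken with or without replacement. They also show that an arbitrary subset of the group can be used after a random translation. \citet[Theorem 3 of the arXiv version]{ramdas2023} generalize both results: if $(h_1,\dots,h_w)$ is any exchangeable vector of permutations, then one may use
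\begin{equation}\label{eq:rep}
(h_1h_1^{-1},\,h_2h_1^{-1},\dots,h_wh_1^{-1}).
\end{equation}
Their construction is related to the Markov chain tests of \citet{besag1989}. The choice of scheme affects the power \citep{koning2024,kim2026}, so one would like to know all the schemes there are to choose from.

Outside the class \eqref{eq:rep}, the literature offers counterexamples and weaker guarantees. Balanced permutations \citep{southworth2009} and antithetic sampling \citep{ramdas2023} can be anti-conservative. For certain replicates that are pairwise but not jointly exchangeable with the data, \citet{barber2026} bound the rejection probability by twice the nominal level. The converse results that we know of concern either fixed sets of transformations (see section \ref{secgroup}) or replicates that are independent of each other and of the observation, possibly conditionally on a given variable \citep{saad2019,modrak2023}. They do not determine which dependence between the replicates is permitted.

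Here we show that the known sufficient condition is necessary, and that a single level suffices to force it. For example, suppose that 999 replicates are generated in any way, possibly depending on the data, and that the resulting test has level at most $0.05$ for every, possibly randomized, statistic. Then the observation and the shuffled replicates are exchangeable. If the replicates come from permutations drawn independently of the data, these have the form \eqref{eq:rep}. We determine exactly for which numbers of replicates and which levels this implication holds. For distinct permutations it always does. In general it fails when $w$ is odd, and at the smallest level $1/w$ there are natural valid schemes outside the class \eqref{eq:rep}.

Section \ref{secfixed} introduces the setting and treats fixed sets of transformations. Random transformations are the subject of section \ref{secrandom}. The main tool is developed in section \ref{secnoise}, and the main result, theorem \ref{main}, is proved in section \ref{secmain} together with its sharpness. Sections \ref{secind} and \ref{secp} deal with independent draws and with \emph{p}-values. Section \ref{secap} contains applications.

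\section{Fixed transformations}\label{secfixed}

\subsection{Setting}

The data $X$ take values in a standard Borel space $\XX$, on which a group $G$ acts in a jointly measurable way. The group may be finite or, more generally, Polish. The null hypothesis is
$$H_0:\quad gX\eqd X\ \text{ for all } g\in G.$$
All probabilities refer to one fixed distribution of $X$. Our necessity results therefore need validity under just one null distribution.

To draw conclusions about transformations from their effect on the data, we need different transformations to have different effects.

\begin{condition}\label{free}
There is a $G$-invariant Borel set of probability one on which $gx=x$ implies $g=id$.
\end{condition}

This holds for permutations of almost surely distinct observations and for sign changes of nonzero observations. When we assume it, we replace $\XX$ by the invariant set. The Borel map $(g,x)\mapsto(gx,x)$ is then injective, so there is a Borel function $\gamma$ with $\gamma(gx,x)=g$ \citep[Corollary 15.2]{kechris1995}. If moreover $G$ is finite, embed $\XX$ in $\mathbb{R}$ and put $\theta(x)=\gamma(x,\min Gx)$. Then $\theta(gx)=g\theta(x)$, so that $\theta(X)$ is uniform on $G$ under $H_0$.

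\subsection{Necessity of the group structure}\label{secgroup}

It is widely understood that a fixed set of transformations should be a group. For sign changes and subsample means, group conditions go back to \citet{hartigan1969}, and \citet[Remark 1]{dutz2025} note that an identity in the usual validity proof requires a group. We claim little novelty for the following precise version. It shows in the simplest case why one level can be enough.

\begin{theorem}\label{fixed}
Let $G$ be finite and assume $H_0$ and condition \ref{free}. Let $S\subseteq G$ have $w$ elements, including $id$, and fix $1\leq r\leq w-1$. Then
$$\PP\big[\#\{g\in S:T(gX)\geq T(X)\}\leq r\big]\leq r/w$$
for all measurable $T:\XX\to\mathbb{R}$ if and only if $S$ is a subgroup.
\end{theorem}

\begin{proof}
Sufficiency is the classical result \citep[Theorem 1]{hemerik2018}. For necessity, let $\tau:G\to\{1,\dots,\#G\}$ be a bijection and take $T=\tau\circ\theta$. The rejection probability is $N(\tau)/\#G$, where $N(\tau)$ counts the $h\in G$ that are ranked below at most $r-1$ elements of $Sh$. Its average over all $\tau$ is $r/w$. Since it never exceeds $r/w$, the function $N$ is constant.

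Fix $s\in S\setminus\{id\}$ and $A\subseteq G\setminus\{id,s\}$. Let $\tau$ rank the elements of $A$ highest, followed by $id$ and then $s$. Now interchange the ranks of $id$ and $s$. Only the contributions of $h=id$ and $h=s$ to $N$ can change. The first is lost if $\#(A\cap S)=r-1$, and the second can only be gained if $\#(A\cap Ss)=r-1$. Hence
$$\#(A\cap S)=r-1\quad\Longrightarrow\quad\#(A\cap Ss)=r-1.$$
Choose $A\subseteq S\setminus\{id,s\}$ with $r-1$ elements. If there were a $z\in Ss\setminus S$, then $A$ and $A\cup\{z\}$ would both satisfy the premise, but could not both satisfy the conclusion. Thus $Ss\subseteq S$ for all $s\in S$, and $S$ is a subgroup.
\end{proof}

\section{Random transformations}\label{secrandom}

\subsection{Sampling schemes and Monte Carlo tests}\label{secschemes}

Fix integers $w\geq2$ and $1\leq r\leq w-1$, and write $\alpha=r/w$ and $m=w-1$.

\begin{definition}\label{defscheme}
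A \emph{Monte Carlo scheme} is any random vector $(X_1,\dots,X_w)$ in $\XX^w$ with $X_1=X$. It is a \emph{transformation scheme} if $X_j=g_jX$, where $G'=(g_1,\dots,g_w)$ is a random vector in $G^w$ with $g_1=id$, which may depend on $X$. In both cases we put the entries $2,\dots,w$ in an independent, uniformly random order.
\end{definition}

The shuffling has no effect on the test below. It makes the distribution of the scheme symmetric in the coordinates $2,\dots,w$, which we use throughout.

\begin{definition}\label{defvalid}
A \emph{statistic} is a measurable map $T:\XX\times[0,1]\to\mathbb{R}$. Let $U_1,\dots,U_w$ be uniform on $[0,1]$ and independent of each other and of the scheme. Put
$$T_j=T(X_j,U_j),\qquad R=\#\{1\leq j\leq w:T_j\geq T_1\}.$$
The test rejects when $R\leq r$. The scheme is \emph{valid at level $r/w$} if $\PP(R\leq r)\leq r/w$ for every statistic.
\end{definition}

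We call $T$ \emph{nonrandomized} if it does not depend on its second argument. The test is then exactly that of \citet[Theorem 2]{hemerik2018}; their test at a nominal level $\alpha'$ is the one with $r=\lfloor\alpha'w\rfloor$. We call $T$ \emph{diffuse} if the distribution of $T(x,U_1)$ has no atoms for any $x$. In that case $T_1,\dots,T_w$ are almost surely distinct.

Randomized statistics are included so that a scheme cannot be valid merely by producing ties. For instance, if all $g_j$ equal $id$ with probability $1-\alpha$, then every nonrandomized statistic gives level at most $\alpha$, whatever is done on the remaining event. When the $X_j$ are distinct, randomization makes no difference to definition \ref{defvalid}, by the following lemma.

\begin{lemma}\label{derand}
If $\PP(R\leq r)\leq\alpha$ for all nonrandomized statistics, then for all statistics
$$\PP(R\leq r)\leq\alpha+\PP(X_i=X_j\text{ for some }i\neq j).$$
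\end{lemma}

\begin{proof}
Take nested finite Borel partitions of $\XX$ that separate points, and let $\ell_n(x)$ be the index of the cell of $x$ in the $n$th partition. Let $W_1,W_2,\dots$ be independent uniform variables, independent of the scheme. Given these, $x\mapsto T(x,W_{\ell_n(x)})$ is nonrandomized, so its rejection probability is at most $\alpha$. Given the scheme, its values at $X_1,\dots,X_w$ are distributed as $(T_1,\dots,T_w)$ whenever the $X_j$ lie in different cells. Hence $\PP(R\leq r)$ is at most $\alpha$ plus the probability that two of the $X_j$ share a cell. Let $n\to\infty$.
\end{proof}

\subsection{Statistics that are almost pure noise}\label{secnoise}

The statistic $T(x,u)=-u$ has rejection probability $\alpha$ under every scheme. If the scheme is valid, this statistic therefore maximizes the rejection probability. We will perturb it and examine the first term of the expansion that does not vanish. Expansions of this kind around a random object are familiar from extremal graph theory \citep{lovasz2011}.

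Let $\Phi(p_2,\dots,p_w)$ be the probability of at most $r-1$ successes in $m$ independent trials with success probabilities $p_2,\dots,p_w$, and let
$$f(t)=\Phi(t,\dots,t)=\sum_{i=0}^{r-1}\binom{m}{i}t^i(1-t)^{m-i}.$$
Each term has integral $1/w$, so $\int_0^1f=\alpha$. The polynomial $\Phi$ is symmetric and affine in each argument. Its Taylor expansion is therefore
\begin{equation}\label{eq:taylor}
\Phi(t+y_2,\dots,t+y_w)=\sum_{k=0}^m\frac{(m-k)!}{m!}f^{(k)}(t)\sum_{\substack{J\subseteq\{2,\dots,w\}\\ \#J=k}}\ \prod_{j\in J}y_j.
\end{equation}

\begin{lemma}\label{roots}
The polynomial $f$ has degree $m$, and the constant $f^{(m)}$ has sign $(-1)^{w-r}$. If $2\leq r\leq w-2$, then $f^{(k)}$ changes sign in $(0,1)$ for every $2\leq k\leq w-2$.
\end{lemma}

\begin{proof}
The first claim follows from
$$f'(t)=-m\binom{m-1}{r-1}t^{r-1}(1-t)^{m-r}.$$
Suppose that a polynomial $P$ of degree $d$ has all its roots in $[0,1]$ and has $l\geq2$ distinct roots. Counted with multiplicity, $P'$ has $d-l$ roots among those of $P$. By Rolle's theorem it also has a root in each of the $l-1$ gaps between them. This accounts for all roots of $P'$, so those in the gaps are simple and $P'$ changes sign in $(0,1)$. If $P'$ has degree at least two, it again has all its roots in $[0,1]$ and at least two distinct ones. For $2\leq r\leq w-2$ both $0$ and $1$ are roots of $f'$, so the argument applies successively to $f',\dots,f^{(m-2)}$.
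\end{proof}

Let $\mu_k$ be the distribution of $(X_1,\dots,X_k)$, for $k\leq w$, and $\nu_k$ that of $(X_2,\dots,X_{k+1})$, for $k\leq m$. Each $\nu_k$ is exchangeable. For bounded measurable $a:\XX\to\mathbb{R}$ put
$$D_k(a)=\EE\prod_{j=2}^{k+1}a(X_j)-\EE\prod_{j=1}^ka(X_j).$$
If $\mu_k$ is exchangeable, then
\begin{equation}\label{eq:polar}
D_k(a)=0\text{ for all }a\quad\Longrightarrow\quad\mu_k=\nu_k,
\end{equation}
because the coefficient of $z_1\cdots z_k$ in $D_k(\sum_iz_i\one_{A_i})$ is $k!\,(\nu_k-\mu_k)(A_1\times\dots\times A_k)$. Let $\mathcal{C}$ be the set of smooth real functions with compact support in $(0,1)$.

\begin{lemma}\label{key}
Let a Monte Carlo scheme be valid at level $\alpha$. Let $1\leq k\leq w$, and if $k\geq2$ assume that $\mu_{k-1}=\nu_{k-1}$.
\begin{enumerate}
\item[(a)] The distribution $\mu_k$ is exchangeable.
\item[(b)] If $k\leq m$, then $D_k(a)\int_0^1f^{(k)}\psi^k\leq0$ for all bounded measurable $a$ and all $\psi\in\mathcal{C}$.
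\item[(c)] If $k\leq m$, then $\mu_k=\nu_k$ in each of the following cases: $k$ is odd; $f^{(k)}$ changes sign in $(0,1)$; $\PP(R\leq r)=\alpha$ for all diffuse statistics.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The expansion.} Let $H(x,t)=\sum_ia_i(x)\psi_i(t)$ be a finite sum, with $a_i$ bounded and measurable and $\psi_i\in\mathcal{C}$. For all sufficiently small $\varepsilon>0$ and all $x$,
$$F_x(t)=t+\varepsilon H(x,t)$$
is a smooth, strictly increasing distribution function on $[0,1]$. Consider the diffuse statistic $T(x,u)=-F_x^{-1}(u)$. Given the scheme, the variables $-T_j$ are independent with distribution functions $F_{X_j}$. Conditioning also on $-T_1=t$, we find that the rejection probability is
$$\rho(\varepsilon)=\EE\int_0^1\Phi\big(F_{X_2}(t),\dots,F_{X_w}(t)\big)F_{X_1}'(t)\,dt.$$
Write $H_j(t)=H(X_j,t)$. By \eqref{eq:taylor} and the symmetry in the coordinates $2,\dots,w$,
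$$\rho(\varepsilon)=\sum_{l=0}^m\frac{\varepsilon^l}{l!}\int_0^1f^{(l)}\,\EE\big[(1+\varepsilon H_1')H_2\cdots H_{l+1}\big]
=\alpha+\sum_{l=1}^w\frac{\varepsilon^l}{l!}\,c_l(H),$$
where
\begin{equation}\label{eq:c}
c_l(H)=\int_0^1f^{(l)}\,\EE[H_2\cdots H_{l+1}]+l\int_0^1f^{(l-1)}\,\EE[H_1'H_2\cdots H_l].
\end{equation}
Empty products equal one, and the first integral is absent for $l=w$.

If $l\leq m$ and $\mu_l$ is exchangeable, then $l\,\EE[H_1'H_2\cdots H_l]$ is the derivative of $\EE[H_1\cdots H_l]$. Integration by parts then gives
\begin{equation}\label{eq:parts}
c_l(H)=\int_0^1f^{(l)}\big(\EE[H_2\cdots H_{l+1}]-\EE[H_1\cdots H_l]\big).
\end{equation}
For $l<k$ we have $\mu_l=\nu_l$, by taking marginals, so \eqref{eq:parts} shows that $c_l(H)=0$. Since $\rho(\varepsilon)\leq\alpha$, letting $\varepsilon\downarrow0$ yields
\begin{equation}\label{eq:sign}
c_k(H)\leq0\quad\text{for every }H.
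\end{equation}
If all diffuse statistics have rejection probability $\alpha$, then equality holds in \eqref{eq:sign}.

\emph{Part (a).} We may assume $k\geq2$. The idea is to let $H$ oscillate rapidly, so that the second integral in \eqref{eq:c} dominates. Since $f^{(k-1)}$ is a nonzero polynomial, there is a $\psi\in\mathcal{C}$ with $I=\int_0^1f^{(k-1)}\psi^k\neq0$. For bounded measurable $a_1,\dots,a_k$ and real $z_1,\dots,z_k$ define
\begin{align*}
K(x,s)&=z_1a_1(x)\cos s+z_2a_2(x)\sin s+\sum_{i=3}^kz_ia_i(x),\\
L(s)&=\EE\Big[\frac{\partial K}{\partial s}(X_1,s)\prod_{j=2}^kK(X_j,s)\Big].
\end{align*}
Then $L$ is a trigonometric polynomial. Let $\bar L$ be its mean over $[0,2\pi]$. For real $N$ take $H^N(x,t)=\psi(t)K(x,Nt)$. As $|N|\to\infty$, \eqref{eq:c} and the Riemann--Lebesgue lemma give
$$c_k(H^N)=kN\int_0^1f^{(k-1)}(t)\psi(t)^kL(Nt)\,dt+O(1)=kN\{I\bar L+o(1)\}.$$
Inequality \eqref{eq:sign} holds for each fixed $N$, positive or negative. Hence $\bar L=0$.

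Now $\bar L$ is a polynomial in $z_1,\dots,z_k$, so its coefficient of $z_1\cdots z_k$ vanishes. In this coefficient, the terms in which $X_1$ is the argument of $a_1$ carry the mean of $-\sin^2s$, and those in which it is the argument of $a_2$ carry the mean of $\cos^2s$. There are no other terms. By the symmetry in the coordinates $2,\dots,k$, the coefficient equals
$$\frac{(k-1)!}{2}\,\EE\Big[\big\{a_2(X_1)a_1(X_2)-a_1(X_1)a_2(X_2)\big\}\prod_{j=3}^ka_j(X_j)\Big].$$
As this is zero for all $a_1,\dots,a_k$, the distribution $\mu_k$ is invariant under interchange of the first two coordinates. It is also symmetric in the coordinates $2,\dots,k$, so it is exchangeable.

\emph{Part (b).} By (a), formula \eqref{eq:parts} applies with $l=k$. For $H(x,t)=a(x)\psi(t)$ it reads $c_k(H)=D_k(a)\int_0^1f^{(k)}\psi^k$. Now use \eqref{eq:sign}.

\emph{Part (c).} Since $f^{(k)}$ is a nonzero polynomial, $\int_0^1f^{(k)}\psi^k\neq0$ for some $\psi\in\mathcal{C}$. If $k$ is odd, replacing $\psi$ by $-\psi$ reverses the sign of this integral. If $f^{(k)}$ changes sign, both signs are obtained by choosing the support of a nonnegative $\psi$. In the third case (b) holds with equality. In each case $D_k(a)=0$ for all $a$, and \eqref{eq:polar} applies.
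\end{proof}

\subsection{Characterization of valid tests}\label{secmain}

In the next theorem, the implications (D)$\Rightarrow$(C)$\Rightarrow$(B) are the known results of \citet{hemerik2018} and \citet{ramdas2023}. The two schemes in the main theorem of the former paper arise from \eqref{eq:rep} by drawing $h_1,\dots,h_w$ uniformly, with or without replacement. What is new is that (A) implies the other statements.

\begin{theorem}\label{main}
Consider a Monte Carlo scheme and a level $r/w$. Assume one of the following.
\begin{enumerate}
\item[(i)] The number $w$ is even and $2\leq r\leq w-2$, or $w=2$.
\item[(ii)] The scheme is a transformation scheme, $G$ is finite and $X_1,\dots,X_w$ are almost surely distinct.
\end{enumerate}
Then the following statements are equivalent.
\begin{enumerate}
\item[(A)] The scheme is valid at level $r/w$.
\item[(B)] The scheme is valid at all levels $1/w,\dots,(w-1)/w$.
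\item[(C)] The vector $(X_1,\dots,X_w)$ is exchangeable.
\end{enumerate}
For a transformation scheme with $G'$ independent of $X$, under $H_0$ and condition \ref{free}, they are also equivalent to:
\begin{enumerate}
\item[(D)] $G'\eqd(h_1h_1^{-1},\dots,h_wh_1^{-1})$ for some exchangeable $(h_1,\dots,h_w)$ in $G^w$.
\end{enumerate}
\end{theorem}

By lemma \ref{derand}, nonrandomized statistics suffice in (A) whenever the $X_j$ are distinct, and in particular under (ii).

\begin{proof}
If (C) holds, then $(T_1,\dots,T_w)$ is exchangeable. For each $s$, at most $s$ indices $i$ satisfy $\#\{j:T_j\geq T_i\}\leq s$, so $\PP(R\leq s)\leq s/w$. Thus (C) implies (B), which implies (A). Neither step uses (i) or (ii).

\emph{(A) implies (C) under (i).} Every $k\in\{1,\dots,w-1\}$ is odd or satisfies $2\leq k\leq w-2$, since $w-1$ is odd. In the latter case $f^{(k)}$ changes sign by lemma \ref{roots}. Lemma \ref{key}(c) therefore gives $\mu_k=\nu_k$ successively for $k=1,\dots,w-1$. Lemma \ref{key}(a) with $k=w$ then gives (C).

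\emph{(A) implies (C) under (ii).} We show that all diffuse statistics have rejection probability exactly $\alpha$. The same induction then applies, by the third case of lemma \ref{key}(c).

Let $n(x)$ be the size of the orbit $Gx$. For a nonrandomized statistic $S$, let $\lambda_S(x)\in\{1,\dots,n(x)\}$ be the position of $x$ when $Gx$ is sorted by increasing $S$, with ties broken by a fixed Borel embedding of $\XX$ in $\mathbb{R}$. Let $\pi=(\pi_1,\dots,\pi_{\#G})$, where $\pi_n$ is a permutation of $\{1,\dots,n\}$, and consider the statistic $x\mapsto\pi_{n(x)}(\lambda_S(x))$. The $X_j$ are distinct points of one orbit, so a uniformly chosen $\pi$ ranks them in a uniformly random order. Hence the rejection probabilities of these finitely many statistics have average $\alpha$, and by (A) they all equal $\alpha$. In particular $\lambda_S$ has rejection probability $\alpha$. So has $S$, if $S(X_1),\dots,S(X_w)$ are almost surely distinct.

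Now let $T$ be diffuse, and let $\lambda_0$ be $\lambda_S$ for $S=0$. For $u\in[0,1]^{\#G}$ put $S_u(x)=T(x,u_{\lambda_0(x)})$. The indices $\lambda_0(X_j)$ are distinct, so for an independent uniform $u$ the vector $(S_u(X_j))_j$ is distributed as $(T_j)_j$. By Fubini's theorem, for almost every $u$ its entries are almost surely distinct, and then $S_u$ has rejection probability $\alpha$. Integrating over $u$ gives the same for $T$.

\emph{Equivalence of (C) and (D).} Assume (D), with $h=(h_1,\dots,h_w)$ independent of $X$. By $H_0$, the variable $Y=h_1^{-1}X$ is independent of $h$. Hence $(X_j)_j\eqd(h_jY)_j$ is exchangeable. Conversely, assume (C). Let $\sigma$ be an independent uniform permutation of $\{1,\dots,w\}$ and put $h_j=g_{\sigma(j)}$. Then $(h_j)_j$ is exchangeable, and
$$(h_jh_1^{-1})_j=\big(\gamma(X_{\sigma(j)},X_{\sigma(1)})\big)_j\eqd\big(\gamma(X_j,X_1)\big)_j=G'.$$
This equivalence does not use (i) or (ii) either.
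\end{proof}

The parity in (i) is not an artefact of the proof. The next result shows that (i) lists all pairs $(w,r)$ for which the theorem holds for arbitrary schemes, and that neither finiteness nor distinctness can be removed from (ii). It adapts the classical example of random signs with a prescribed product.

\begin{proposition}\label{sharp}
Let $w\geq3$, and let $w$ be odd or $r\in\{1,w-1\}$. Let $G$ be the permutation group or the orthogonal group of degree $n\geq2$. Then there are data satisfying $H_0$ and condition \ref{free}, and a vector $G'$ independent of the data, for which (A) holds and (C) fails. For the orthogonal group the $X_j$ are almost surely distinct.
\end{proposition}

\begin{proof}
There are an even $k$ with $2\leq k\leq m$ and a sign $\eta\in\{-1,1\}$ such that $\eta f^{(k)}\leq0$ on $[0,1]$. Indeed, for odd $w$ take $k=m$. For $r=1$ or $r=w-1$ take $k=2$, since $f(t)$ is then $(1-t)^m$ or $1-t^m$.

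For permutations, let $X$ be a vector of $n$ independent standard normal variables and let $a(x)$ be the sign of $\prod_{i<j}(x_i-x_j)$. For the orthogonal group, let $X$ be an $n\times n$ matrix of such variables and let $a(x)$ be the sign of $\det x$. In both cases $a(gx)=\chi(g)a(x)$, where $\chi(g)\in\{-1,1\}$ is the determinant of $g$. It has mean zero under the uniform distribution on $G$. Let $J_0=\{2,\dots,k+1\}$. Before shuffling, draw $(g_2,\dots,g_w)$ with density
$$1+\eta\prod_{j\in J_0}\chi(g_j)$$
relative to independent uniform draws. For the orthogonal group this gives distinct $X_j$ almost surely.

Fix a statistic and condition on $(X,U_1)$. With $I_j=\one\{T_j\geq T_1\}$, the indicator of rejection is $\Phi(I_2,\dots,I_w)$. Let $p$ and $e$ be the conditional means of $I_j$ and $\chi(g_j)I_j$ under uniform draws. Apply \eqref{eq:taylor} with $t=p$ and $y_j=I_j-p$, multiply by the density and integrate. Since $y_j$ and $\chi(g_j)$ have mean zero under uniform draws, only $J=\emptyset$ and $J=J_0$ contribute. The conditional rejection probability is thus
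$$f(p)+\frac{(m-k)!}{m!}\,\eta f^{(k)}(p)\,e^k\leq f(p).$$
Now $\EE f(p)$ is the rejection probability under independent uniform draws. These satisfy (D), so $\EE f(p)\leq\alpha$ and (A) holds.

Before shuffling, $\EE\prod_{j\in J}\chi(g_j)=\eta\one\{J=J_0\}$ for every nonempty $J\subseteq\{2,\dots,w\}$. Since $a(X)^k=1$, after shuffling we have
$$\EE\prod_{j=1}^ka(X_j)=0,\qquad\EE\prod_{j=2}^{k+1}a(X_j)=\eta\Big/\binom{m}{k}.$$
Hence (C) fails.
\end{proof}

Under (i) the conclusion of theorem \ref{main} is stable. A departure from exchangeability of a given size causes an excess error that does not vanish as the sample size or the group grows.

\begin{proposition}\label{stable}
Assume (i) and let $\delta>0$. There is an $\varepsilon>0$, depending only on $w$, $r$ and $\delta$, with the following property. If for some Borel sets $A_1,\dots,A_w$ and some permutation $\sigma$
\begin{equation}\label{eq:defect}
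\big|\PP(X_j\in A_j\text{ for all }j)-\PP(X_{\sigma(j)}\in A_j\text{ for all }j)\big|\geq\delta,
\end{equation}
then some statistic has rejection probability at least $\alpha+\varepsilon$.
\end{proposition}

\begin{proof}
We use only statistics that depend on $x$ through $(\one_{A_1}(x),\dots,\one_{A_w}(x))$. This reduces the problem to $\XX=\{0,1\}^w$ and $A_j=\{x:x_j=1\}$. The distributions on the finite set $\XX^w$ that are symmetric in the coordinates $2,\dots,w$ and satisfy \eqref{eq:defect} for some $\sigma$ form a compact set. The supremum of the rejection probability over all statistics is Lipschitz in total variation, and by theorem \ref{main} it exceeds $\alpha$ at every point of this set. It is therefore at least $\alpha+2\varepsilon$ on the whole set, for some $\varepsilon>0$.
\end{proof}

\subsection{Independent draws}\label{secind}

For independent, identically distributed draws we can also settle odd $w$ and the level $1/w$. Call a distribution $q$ on a finite group \emph{positive definite} if the matrix $\big(q(gh^{-1})\big)_{g,h\in G}$ is symmetric and positive semidefinite. Uniform distributions on subgroups are positive definite, and hence so are their mixtures. An example is changing each sign independently with a probability of at most $1/2$.

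\begin{theorem}\label{indep}
Let $G$ be finite and $w\geq3$, and assume $H_0$ and condition \ref{free}. Suppose that, before shuffling, $X,g_2,\dots,g_w$ are independent and $g_j$ has distribution $q_j$.
\begin{enumerate}
\item[(a)] If all $q_j$ are positive definite, the scheme is valid at level $1/w$.
\item[(b)] If all $q_j$ equal $q$, the scheme is valid at level $1/w$ if and only if $q$ is positive definite.
\item[(c)] If all $q_j$ equal $q$ and $2\leq r\leq w-2$, the scheme is valid at level $r/w$ if and only if $q$ is uniform on a subgroup.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We work with the unshuffled draws. By $H_0$, for bounded measurable $a$ and $b$,
\begin{equation}\label{eq:pd}
\EE\,a(X)b(X_j)=\frac{1}{\#G}\,\EE\sum_{g,h\in G}q_j(gh^{-1})\,a(hX)\,b(gX).
\end{equation}
So $(X,X_j)$ is exchangeable and $\EE\,a(X)a(X_j)\geq0$. Applied to $a-\EE a(X)$, this gives $\EE\,a(X)a(X_j)\geq\{\EE a(X)\}^2$.

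Write $\xi_j=(X_j,U_j)$ and $Q_j=\PP(T_j<T_1\mid\xi_1)$. Let $B\subseteq\XX\times[0,1]$ be measurable and $\beta=\PP(\xi_1\in B)$. Taking $a(x)=\PP\{(x,U_1)\in B\}$ shows that $\PP(\xi_1\in B,\xi_j\in B)\geq\beta^2$. Since $(\xi_1,\xi_j)$ is exchangeable,
$$\EE\big[Q_j\one\{\xi_1\in B\}\big]\leq\PP(\xi_1\in B,\xi_j\notin B)+\tfrac12\PP(\xi_1\in B,\xi_j\in B)\leq\beta-\tfrac12\beta^2.$$
For $t\in[0,1]$, choose $B$ such that $\{\xi_1\in B\}=\{Q_j>t\}$. This gives
\begin{equation}\label{eq:convex}
\EE(Q_j-t)_+\leq\beta(1-t)-\tfrac12\beta^2\leq\tfrac12(1-t)^2.
\end{equation}
Multiplying by $m(m-1)t^{m-2}$ and integrating over $[0,1]$, we obtain $\EE Q_j^m\leq1/w$. Given $\xi_1$, the variables $T_2,\dots,T_w$ are independent. By the inequality of arithmetic and geometric means,
$$\PP(R=1)=\EE\prod_{j=2}^wQ_j\leq\frac1m\sum_{j=2}^w\EE Q_j^m\leq\frac1w.$$

(b) It remains to prove necessity. Lemma \ref{key}(c) gives $\mu_1=\nu_1$, so lemma \ref{key} applies with $k=2$. By its part (a), $g_2=\gamma(X_2,X_1)\eqd\gamma(X_1,X_2)=g_2^{-1}$, so the matrix is symmetric. As $f''>0$ on $(0,1)$, its part (b) gives $D_2(a)\leq0$. Thus
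$$\EE\,a(X_1)a(X_2)\geq\EE\,a(X_2)a(X_3)=\EE\big[\EE\{a(X_2)\mid X\}^2\big]\geq0.$$
For $a=b\circ\theta$ with $b:G\to\mathbb{R}$, the left side equals $(\#G)^{-1}\sum_{g,h}q(gh^{-1})b(g)b(h)$.

(c) Uniform draws from a subgroup satisfy (D), which gives sufficiency. Conversely, validity implies $\mu_2=\nu_2$ by lemmas \ref{roots} and \ref{key}(c). Applying $\gamma$, we get $g_2\eqd g_3g_2^{-1}$. Hence the support $S$ of $q$ is a subgroup, and $q(g)=\sum_{h\in S}q(gh)q(h)$ for all $g$. At a maximizer $g$ of $q$ this forces $q(gh)=q(g)$ for all $h\in S$, so $q$ is uniform on $S$.
\end{proof}

If $q$ is positive definite but not uniform on a subgroup, the scheme is thus valid at level $1/w$ without having the form \eqref{eq:rep}. The bound $2\alpha$ of \citet{barber2026} holds at every level, and assumes that the data and a replicate are conditionally independent and identically distributed given a latent variable. In the present setting that assumption implies positive definiteness, so part (a) removes the factor two at the smallest level. Under their assumption, \eqref{eq:convex} is the convex ordering known for posterior predictive \emph{p}-values \citep{meng1994}.

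\subsection{Valid \emph{p}-values}\label{secp}

The \emph{p}-value belonging to the test is $R/w$. It is stochastically at least uniform for every statistic precisely when (B) holds. For this property there are no exceptional cases, because two neighbouring levels always suffice.

\begin{proposition}\label{pvalue}
Consider any Monte Carlo scheme.
\begin{enumerate}
\item[(a)] If it is valid at one level $r/w$ with $2\leq r\leq w-2$, then $(X_1,\dots,X_{w-1})$ is exchangeable, and $\PP(R\leq s)\leq s/(w-1)$ for all $s\geq1$ and all statistics.
\item[(b)] If it is valid at the levels $r/w$ and $(r+1)/w$ for some $1\leq r\leq w-2$, then $(X_1,\dots,X_w)$ is exchangeable.
\end{enumerate}
In particular, (B) and (C) are equivalent for every $w\geq2$.
\end{proposition}

\begin{proof}
(a) Lemmas \ref{roots} and \ref{key}(c) give $\mu_k=\nu_k$ for $k=1,\dots,w-2$, so $\mu_{w-1}$ is exchangeable by lemma \ref{key}(a). The bound follows because omitting $X_w$ cannot increase $R$.

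(b) We have $\mu_{w-2}=\nu_{w-2}$. For $w=3$ this is lemma \ref{key}(c) with $k=1$, and for $w\geq4$ the proof of (a) applies to one of the two levels. By lemma \ref{roots}, the constants $f^{(m)}$ of the two levels have opposite signs. Lemma \ref{key}(b), used at both levels, therefore gives $D_m(a)=0$ for all $a$. Hence $\mu_m=\nu_m$ by lemma \ref{key}(a) and \eqref{eq:polar}. Lemma \ref{key}(a) with $k=w$ completes the proof of (b). The last claim follows from (b) for $w\geq3$ and from theorem \ref{main} for $w=2$.
\end{proof}

\section{Applications}\label{secap}

\emph{Restricted permutations.} Let $G$ be finite and assume $H_0$ and condition \ref{free}. Suppose that $w\geq3$ and that $g_2,\dots,g_w$ are drawn uniformly without replacement from $S\setminus\{id\}$, where $S\subseteq G$ contains $id$. If the scheme is valid at some level, then (D) gives $g_3g_2^{-1}\eqd g_2\eqd g_2^{-1}$, so $S$ is a subgroup. Sampling from any other set therefore fails at every level $r/w$, for some nonrandomized statistic. This extends the warning of \citet{southworth2009} about balanced permutations to all such sets.

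\emph{Multiple testing.} One might suspect that the statistics which make a scheme fail are artificial. With multivariate data, however, a single standard statistic can imitate all of them. Let $G=\{-1,1\}^n$ change the signs of the rows of a data matrix, and let $T$ be the largest column sum. The maxT method of \citet{westfall1993} rejects at least one hypothesis exactly when $R\leq r$. Suppose that $G'$ is independent of the data, has distinct entries and violates (D). Apply theorem \ref{main} and lemma \ref{derand} with $\XX=G$ and uniform data $h$. They give a $\tau:G\to[0,1]$ with rejection probability above $\alpha$. Let $x_0$ be the matrix with columns $\{1+\tau(s)/n\}s$, $s\in G$. The column of $gx_0$ with index $s=g$ has sum $n+\tau(g)$. All other column sums are less than $n$, because $\langle g,s\rangle\leq n-2$. Thus $T(gx_0)=n+\tau(g)$. The matrix $X=hx_0$ has independent rows that are symmetric about zero, and yet the familywise error rate exceeds $\alpha$. For distinct sign changes, (D) is therefore necessary for maxT to control this error rate in every dimension.

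\emph{Other rank-based methods.} Part (i) of theorem \ref{main} involves no group. It shows that the exchangeability which \citet{besag1989} build into their Markov chain tests cannot be traded for any weaker property, if the level is to hold for all statistics. Similarly, split conformal prediction \citep{vovk2005} with test point $X_1$ and calibration points $X_2,\dots,X_w$ fails to cover exactly when $R\leq r$. Under (i), its coverage is at least $1-r/w$ for every fixed, possibly randomized, score if and only if the test point and the shuffled calibration points are exchangeable.

\section*{Discussion}

For distinct permutations drawn independently of the data, the schemes \eqref{eq:rep} are all the schemes that are valid for every statistic, even at one level $r/w$. A search for more powerful schemes with this guarantee may therefore be confined to the distribution of $(h_1,\dots,h_w)$. The same is true with repeated draws or infinite groups, provided that (i) holds or that a valid \emph{p}-value is required.

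Some questions remain. In the exceptional cases of proposition \ref{sharp} we have not described all valid schemes, although proposition \ref{pvalue} and theorem \ref{indep} give partial answers. The constant in proposition \ref{stable} comes from a compactness argument, and an explicit value would be useful. Finally, our results concern validity for all statistics. For one particular statistic in a restricted model, other schemes may well keep the level.

\end{document}
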